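# Approximation schemes for energy, reliability and makespan with independent tasks, and constant ratios for arbitrary task graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tri-criteria scheduling problem of Aupy and Benoit. Tasks run on identical processors with continuous, bounded speeds and cubic power. Each task is executed once or twice so as to reach a reliability threshold, and the energy must be minimized under a deadline $D$. For independent tasks, Aupy and Benoit obtain $1+1/\beta^2$ times the optimal energy with makespan $\beta D$, for $\beta\ge 2-\Theta(1/p)$ on $p$ processors.

We give two efficient approximation schemes for independent tasks. The first uses at most the optimal energy, with makespan $(1+\varepsilon)D$. The second meets the deadline exactly and uses at most $1+\varepsilon$ times the optimal energy, provided that the tasks can finish by $(1-\delta)D$ at maximum speed, for some fixed $\delta>0$. For arbitrary acyclic task graphs, we obtain the ratio $1+1/\beta^2$ for every $\beta\ge 2-1/(2p)$, and at most the optimal energy for $\beta=21/8$. Optimal speeds may be irrational, so "at most the optimal energy" holds up to a factor $1+2^{-L}$, in time polynomial in $L$.

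## 1 Introduction

Dynamic voltage and frequency scaling (DVFS) saves energy by slowing processors down, but slow processors suffer more transient failures [25]. A second execution of a task restores its reliability, and two slow executions may cost less than a fast one. They also take more time. A scheduler must therefore choose the number of executions, their speeds and their processors together.

We call an algorithm an $(\alpha,\beta)$-approximation if it returns a reliable schedule with makespan at most $\beta D$ and energy at most $\alpha E_{opt}$. Here $E_{opt}$ is the optimal energy for the original deadline $D$.

**Related work.** The model comes from Aupy, Benoit and Robert [3] and from Aupy and Benoit [2]. The latter paper gives a fully polynomial scheme for linear chains. For independent tasks, it excludes any $(\alpha,1)$-approximation unless P=NP. Its Theorem 3 gives a $(1+1/\beta^2,\beta)$-approximation for
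$$\beta\ge\max\Big(2-\frac3{2p+1},\;2-\frac{p+2}{4p+2}\Big),$$
and its appendix gives a $(1+\Theta(1/p),2-\Theta(1/p))$-approximation. Arbitrary graphs are left open. Replication with DVFS has since been studied in related models [13, 14], but we know of no improvement of these guarantees.

More is known without reliability. Approximation schemes exist for the makespan [15], recently with running time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}+O(n)$ [17]. They also exist for convex functions of the loads [1], for controllable processing times [18], and for a general model with rejection [20]. In these problems a job occupies at most one processor. Here, a task may have two executions whose speeds are coupled, and these speeds may differ in an optimal solution [2, Proposition 2]. For precedence graphs, it is classical to solve a relaxation and then apply list scheduling, both for speed scaling [8] and for malleable tasks [22]. We follow this plan, with a rounding designed for the choice between one and two executions.

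**Main contributions.** Section 2 recalls the model. In Section 3, we prove two results for independent tasks, where $|I|$ is the size of the instance and $p$ is part of the input.

- There is a $(1,1+\varepsilon)$-approximation running in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}|I|^{O(1)}$ (Theorem 1). The energy factor cannot be lowered, and the makespan factor cannot be $1$ unless P=NP.
- There is a $(1+\varepsilon,1)$-approximation running in time $F(\varepsilon,\delta)|I|^{O(1)}$ on instances that remain feasible with deadline $(1-\delta)D$ (Theorem 2). The inapproximability found in [2] thus disappears under any fixed margin.

Section 4 answers the open question on arbitrary graphs. We give a $(1,21/8)$-approximation, and a $(1+1/\beta^2,\beta)$-approximation for every $\beta\ge2-1/(2p)$ (Theorem 3). The energy factor $1$ is always subject to the convention on precision of Section 2.4.

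## 2 Framework

The application is an acyclic graph with tasks $T_1,\dots,T_n$ of positive weights $w_1,\dots,w_n$. There are $p$ identical processors, with speeds in $[f_{\min},f_{\max}]$, where $f_{\min}>0$. Each task has one or two executions, each at a constant speed and without preemption. We may thus assume $p\le 2n$. The list of the one or two speeds of a task is its *mode*.

### 2.1 Makespan

An execution of $T_i$ at speed $f$ has duration $w_i/f$. As in [2, Section 4], two executions of a task may use the same processor or distinct ones, and need not be simultaneous. All executions of a task must end before any execution of a successor starts. The makespan is the time at which the last execution ends.

### 2.2 Reliability

An execution at speed $f$ fails with probability $\lambda_0w_i\mathrm e^{-df}/f$, where $\lambda_0>0$ and $d\ge0$. Every task must be at least as reliable as one execution at a given speed $f_{rel}\in[f_{\min},f_{\max}]$.

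For one execution, this means $f\ge f_{rel}$. For two executions, let $g(f)=df+\ln f$, and define $\phi_i$ by $2g(\phi_i)=g(f_{rel})+\ln(\lambda_0w_i)$. This speed is called $f_{\inf,i}$ in [2]. The constraint on the product of the two failure probabilities reads
$$g(f_1)+g(f_2)\ge 2g(\phi_i).\tag{1}$$
The failure probability at $f_{rel}$ is at most $1$, so $\phi_i\le f_{rel}$. We put $\psi_i=\max(f_{\min},\phi_i)$.

A mode is *valid* if it is reliable and its speeds lie in $[f_{\min},f_{\max}]$. All schedules below use valid modes. A mode remains valid if a speed is raised, up to $f_{\max}$, or if the mode is given to a lighter task. Since $g(f')-g(f)\ge\ln(f'/f)$ for $f'\ge f$, we have
$$1\le\phi_j/\phi_i\le\sqrt{w_j/w_i}\qquad\text{whenever }w_i\le w_j.\tag{2}$$

### 2.3 Energy

An execution at speed $f$ consumes $w_if^2$, that is, its duration times $f^3$. The energy of a schedule is the sum over all executions.

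As $g$ is concave, the pairs satisfying (1) form a convex set, and they satisfy $f_1+f_2\ge2\phi_i$. We may therefore *average* a valid pair, replacing both speeds by $(f_1+f_2)/2\ge\psi_i$. This does not increase the energy, the total duration or the longer duration.

Let $e_i(\ell)$ be the least energy of a valid single execution of duration at most $\ell$. Let $e_i(\ell_1,\ell_2)$ be the least energy of a valid mode whose one or two executions fit in distinct time slots of lengths $\ell_1,\ell_2$. These values are $+\infty$ when no such mode exists.

To find the best pair of speeds, start from $a_k=\max(f_{\min},w_i/\ell_k)$, which must not exceed $f_{\max}$. Then take $f_k=\max(a_k,s)$, with the least $s\ge0$ for which (1) holds. This is optimal because, in the coordinates $g(f_k)$, the constraint is a bound on the sum, and the function $\Phi=(g^{-1})^2$ is convex and increasing.

### 2.4 Optimization problem

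TRI-CRIT asks for a schedule of minimum energy with makespan at most $D$. TRI-CRIT-INDEP is its restriction to graphs without edges. The data are rational, and all guarantees concern feasible instances.

The costs of optimal modes may be irrational, and we present the proofs with their exact values. Our algorithms use these costs only in objective functions. By bisection, each such mode can be replaced by a valid rational mode that is no slower and costs at most $1+2^{-L}$ times as much, in time polynomial in $L$ and $|I|$. On a Turing machine, an energy factor $1$ therefore means $1+2^{-L}$, in time polynomial in $L$. Reliability and makespan bounds hold exactly, and our other energy bounds have enough slack to absorb this error.

## 3 Independent tasks

We choose units so that $D=f_{\max}=1$. The duration of an execution is then at least its weight. Fix $\eta\le1/100$ with $1/\eta$ an integer, and set
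$$h=\lceil\log_2(2/\eta^2)\rceil,\qquad \nu=\frac\eta{2h},\qquad \mathcal L=\{\eta^2(1+\nu)^j: j\in\mathbb N\}\cap(0,1+14\eta].$$
The grid $\mathcal L$ has $K=O(\eta^{-1}\log^2(1/\eta))$ elements. For $0<t\le1+2\eta$, let $\bar t$ be the least element of $\mathcal L$ that is at least $(1+\eta)^3t$. Then
$$\bar t\le\max\big(\eta^2,(1+5\eta)t\big).\tag{3}$$

### 3.1 Characterization

A task executed twice may use about $K^2$ pairs of rounded durations. We show that $O(K)$ pairs suffice for the whole schedule, with no loss of energy. The first lemma is the counting argument of Eisenbrand and Shmonin [6], applied to short columns.

**Lemma 1.** *Let $A$ be an integer matrix with $R$ rows, whose columns have $\ell_1$-norm at most $3$, and let $c\ge0$ be a cost vector. For every integer vector $N\ge0$, there is an integer vector $N'\ge0$ with $AN'=AN$, $c\cdot N'\le c\cdot N$, and at most $7R$ nonzero entries.*

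*Proof.* Among the solutions of minimum cost, let $N'$ be the lexicographically smallest. Suppose that its support has size $k\ge7R$. The sums of subsets of these $k$ columns take at most
$$2^R\binom{3k+R}{R}\le\big(2\mathrm e(1+3k/R)\big)^R<2^k$$
values. Two subsets thus have the same sum. This gives a nonzero vector $y$ with entries in $\{-1,0,1\}$ such that $N'+y$ and $N'-y$ are both solutions. Both must have minimum cost, and one is lexicographically smaller than $N'$, a contradiction. ∎

The *excess* of a pair $(f_1,f_2)$ for $T_i$ is $w_i(f_1^2+f_2^2-2\phi_i^2)$. It is nonnegative under (1). The next lemma transfers a mode between tasks of similar weights without increasing its excess.

**Lemma 2.** *Let $w_i$ and $w_j$ be within a factor $1+\eta$, with $\phi_j\ge f_{\min}$. Let $(f_1,f_2)$ be valid for $T_i$, with $f_2\le\phi_i\le f_1$, durations $t_1,t_2$ and excess $X$. Then*
$$e_j\big((1+\eta)^3t_1,(1+\eta)^3t_2\big)\le2w_j\phi_j^2+X.$$

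*Proof.* **Case 1 ($w_j\le w_i$).** Let $y=g(\phi_i)$, $y_1=g(f_1)$ and $s=\frac12\ln(w_i/w_j)$, so that $g(\phi_j)=y-s$. Lowering $g(f)$ by at most $2s$ divides $f$ by at most $w_i/w_j$. After such a change, $T_j$ therefore takes no longer than $T_i$ did.

If $y_1<y+s$, the pair $(\phi_j,\phi_j)$ fits by this remark, and its excess is $0$.

Otherwise, keep $f_2$ and replace $f_1$ by $g^{-1}(y_1-2s)\ge\phi_j$. This pair is valid for $T_j$, and it fits. Since $y_1-s\ge y$, convexity gives
$$\Phi(y_1)-\Phi(y_1-2s)\ge2\big(\Phi(y)-\Phi(y-s)\big)=2\phi_i^2-2\phi_j^2.$$
The new excess is thus at most $(w_j/w_i)X\le X$.

**Case 2 ($w_j>w_i$).** Let $\kappa=\phi_j/\phi_i$, so that $1\le\kappa^2\le1+\eta$ by (2). The pair $(\kappa f_1,\kappa f_2)$ satisfies (1) for $T_j$. Indeed,
$$g(\kappa f_1)+g(\kappa f_2)-2g(\kappa\phi_i)=\kappa d(f_1+f_2-2\phi_i)+\ln(f_1f_2/\phi_i^2)$$
is nondecreasing in $\kappa$ and nonnegative at $\kappa=1$. The excess of this pair is at most $(1+\eta)^2X$.

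Let $\theta=(1+\eta)^{-2}$ and $f_k'=\theta\kappa f_k+(1-\theta)\phi_j$. By convexity, $(f_1',f_2')$ satisfies (1) and has excess at most $X$. Since $f_k'\ge\theta f_k$, its durations are at most $(1+\eta)^3t_k$. Moreover, $f_{\min}\le f_2'\le f_1'$. If $f_1'\le f_{\max}$, we are done. Otherwise, one execution at $f_{\max}$ is cheaper and lasts at most $(1+\eta)t_1$. ∎

**Proposition 1.** *Consider a schedule of makespan at most $1+2\eta$, and a set $U$ of tasks that it executes twice. Give each of their executions, of duration $t$, a slot of length $\bar t$. These slots can be redistributed within $U$, two per task, so that only $O(K)$ distinct pairs of lengths occur, and the sum of the costs $e_i$ is at most the original energy of $U$.*

*Proof.* Let $U_1$ contain the tasks of $U$ whose two speeds are at least $\phi_i$, and those with $w_i/\phi_i\le\eta^2$. Let $U_2=U\setminus U_1$. We treat the two sets separately.

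**The set $U_1$.** Put $c_i(\ell)=w_i\max(\psi_i,w_i/\ell)^2$. If $\ell_1,\ell_2\ge w_i$, then $e_i(\ell_1,\ell_2)\le c_i(\ell_1)+c_i(\ell_2)$. For the initial slots, this sum is at most the energy of $T_i$. This is clear if both speeds are at least $\phi_i$. If $w_i/\phi_i\le\eta^2$, the sum equals $2w_i\psi_i^2$, a lower bound for every valid pair.

For $\ell<\ell'$, we have
$$c_i(\ell)-c_i(\ell')=\int_\ell^{\ell'}\frac{2w_i^3}{t^3}\,\mathbf 1[t<w_i/\psi_i]\,dt.$$
This is nondecreasing in $w_i$, because $w_i/\psi_i$ is, by (2). Sort the tasks by nondecreasing weight. Whenever a task holds a longer slot than a later task, exchange these two slots. The sum of the $c_i$ does not increase, and every slot remains at least as long as the weight of its task. In the end, the pairs are consecutive in the sorted list of slots, so at most $2K$ distinct pairs occur.

**The set $U_2$.** Its tasks satisfy $f_{\min}\le f_2<\phi_i<f_1$ and $\eta^2<w_i/\phi_i<w_i/f_2\le2$. By (2), their weights are within a factor $4/\eta^4$. They thus form $O(K)$ classes, with weights within a factor $1+\eta$ in each class.

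Build a matrix with one row per class, one row per length and one column per task of $U_2$. A column records the class and the two slot lengths of the task, and its cost is the excess of the task. Apply Lemma 1 to the all-ones vector. We obtain a multiset of columns with the same slots, the same number of members in each class, no larger total excess, and $O(K)$ distinct columns. Give each task one column of its class. Summing the bound of Lemma 2 over $U_2$ concludes the proof. ∎

### 3.2 Approximation scheme with optimal energy

**Sketch of the algorithm.** Each processor starts as one long slot, which is cut repeatedly into shorter slots. A task receives either one or two slots, or a small time budget. A mixed integer program chooses the cuts and assigns the tasks fractionally. We round the assignment, and we place the budgets greedily.

The cuts follow Dyckhoff's model for cutting stock [5]; a related merging of jobs is used in [4]. Guessing the support of a mixed integer program is due to Jansen [16], and the rounding is that of Shmoys and Tardos [23].

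**Theorem 1.** *For every $\varepsilon\in(0,1/2]$, TRI-CRIT-INDEP has a $(1,1+\varepsilon)$-approximation algorithm that runs in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}|I|^{O(1)}$.*

We prove a more general statement, which Section 3.3 will need. A *reservation* is a vector $r\in[0,1]^n$ with $r_i=0$ whenever $w_i\le\eta$. A schedule *respects* $r$ if, on each processor, the sum of $r_i$ over all executions is at most $1$. Let $\mathcal R$ be the set of all sums of values $r_i$ that are at most $1$, with repetitions allowed and $0$ included.

**Proposition 2.** *Suppose that some schedule respects $r$, has makespan at most $1+2\eta$, and has energy $E$. Given $r$, we can compute a schedule that respects $r$, has makespan at most $1+14\eta$, and has energy at most $E$. The running time is $2^{(K|\mathcal R|)^{O(1)}}|I|^{O(1)}$ in general, and $K^{O(K)}|I|^{O(1)}$ if $r=0$.*

*Proof.* **The program.** A *type* of slot is a pair in $\mathcal L\times\mathcal R$, made of a length and a capacity. The *root* type is $(\max\mathcal L,\max\mathcal R)$. A *cut* $\chi$ replaces a slot of type $a$ by one or two slots of other types, whose componentwise sum is at most $a$. Let $\Delta_a(\chi)$ be the net change that $\chi$ makes to the number of slots of type $a$.

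Task $T_i$ has two kinds of *options*, of which we keep those of finite cost.

- A *pattern* $\pi$ is a multiset of one or two types, each of capacity at least $r_i$. Its cost is the value of $e_i$ at their lengths. We write $m_a(\pi)$ for the multiplicity of type $a$ in $\pi$.
- If $r_i=0$, a *budget* is a multiple $B$ of $\eta/n$ in $(0,2\eta]$. Its cost is $\min(e_i(B),e_i(B/2,B/2))$.

Let $|o|$ be the total length of option $o$. We use real variables $x_{i,o}\ge0$ and integer variables $z_\pi,N_\chi\ge0$. We minimize the total cost of $x$ subject to
$$\sum_ox_{i,o}=1\quad(\forall i),\qquad\sum_ix_{i,\pi}=z_\pi\quad(\forall\pi),\tag{4}$$
$$\sum_{i,o}|o|\,x_{i,o}\le(1+10\eta)p,\tag{5}$$
$$\sum_\pi m_a(\pi)z_\pi\le p\,\mathbf 1[a\text{ is the root}]+\sum_\chi\Delta_a(\chi)N_\chi\quad(\forall a).\tag{6}$$

**A solution of cost at most $E$.** In the given schedule, call an execution *long* if it lasts more than $\eta$. If $T_i$ has a long execution, give each of its executions, of duration $t$, a slot of type $(\bar t,r_i)$. Otherwise $w_i\le\eta$, hence $r_i=0$, and we round the total duration of $T_i$ up to a budget. By averaging, the cost of this budget is at most the energy of $T_i$.

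At most $(1+2\eta)p/\eta$ slots belong to executions that are not long, since each has a long partner. By (3), the total length of all options is at most
$$(1+5\eta)(1+2\eta)p+\eta(1+2\eta)p+\eta\le(1+10\eta)p.$$
Thus (5) holds.

Leave the slots of long executions on their processors, where they total at most $(1+5\eta)(1+2\eta)$. The other slots have capacity $0$ and length at most $2\eta$. Add them one by one to a least loaded processor. Each processor now has total length at most $1+12\eta$ and total capacity at most $1$. In particular, it has at most $2^h$ slots.

Make these slots the leaves of a binary tree of depth at most $h$. Give each internal node the sum of the types of its children, with the length rounded up to the grid. All lengths stay in $\mathcal L$, since $(1+\nu)^h(1+12\eta)\le1+14\eta$. Read from the top, and preceded by one more cut if necessary, the tree produces the slots from a root. Thus (6) holds.

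**Solving the program.** A mixed integer program with $k$ integer variables can be solved in time $k^{O(k)}$ times a polynomial in its size [19, 21]. This gives the general time bound.

If $r=0$, there are only $K$ types. Proposition 1 lets us redistribute the slots so that $O(K)$ patterns are used, at cost at most $E$. Lemma 1, applied to the matrix $(\Delta_a(\chi))$, lets us use at most $7K$ distinct cuts. We enumerate the $K^{O(K)}$ possible supports of $(z,N)$, solve a program with $O(K)$ integer variables for each, and keep the best solution.

**Rounding.** For each pattern $\pi$, create $z_\pi$ bins, and spread the masses $x_{i,\pi}$ so that each bin receives mass $1$. The total mass on budgets is the integer $n-\sum_\pi z_\pi$. Sort these masses by nonincreasing budget, and pour them into consecutive bins of mass $1$.

This defines a fractional perfect matching between tasks and bins, in a bipartite multigraph whose edges are labeled by options. We compute an integral perfect matching of no larger cost. Pattern $\pi$ is used exactly $z_\pi$ times. The budget chosen in the first budget bin is at most $2\eta$. In every later bin, it is at most the average budget of the previous bin. The chosen options therefore have total length at most $(1+10\eta)p+2\eta\le(1+12\eta)p$.

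Start with one root per processor, and perform the cuts by decreasing sum of the length and capacity of the slot that is cut. By (6), every cut finds its slot, and enough slots remain for the patterns. The slots of a processor have total length at most $1+14\eta$ and total capacity at most $1$.

Finally, add each budget to a least loaded processor. Its load is at most $1+12\eta$ before the addition, and at most $1+14\eta$ after it. Tasks with a budget have $r_i=0$, so the schedule respects $r$. ∎

**Proof of Theorem 1.** Apply Proposition 2 to an optimal schedule, with $r=0$ and $\eta=1/\lceil100/\varepsilon\rceil$. ∎

*Remark.* Take $f_{\min}=f_{rel}=f_{\max}=1$, with integer weights and an integer deadline $D$. Every schedule then consumes at least $\sum_iw_i=E_{opt}$, so no energy factor below $1$ is possible. Feasibility of these instances is strongly NP-complete [10], and it is decided by any makespan factor below $1+1/D$. Unless P=NP, Theorem 1 can therefore hold neither with $\varepsilon=0$ nor with a running time polynomial in $1/\varepsilon$.

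### 3.3 Approximation scheme with an exact deadline

An instance has *margin* $\delta$ if its tasks can be partitioned into $p$ sets of weight at most $(1-\delta)Df_{\max}$. The algorithm is not given this partition.

Even with a margin, it is not enough to apply Theorem 1 with a slightly smaller deadline, because $E_{opt}$ is discontinuous in $D$. For example, take four tasks of weight $1/2$ on four processors, with $f_{rel}=f_{\max}=1$ and $\psi_i\le1/2$. For $D=1$, one task can be executed twice at speed $1/2$, and the energy is $7/4$. For $D$ slightly below $1$, each processor holds only one execution, and the energy is $2$.

**Sketch of the algorithm.** A task is *heavy* if $w_i>\eta$, and *light* otherwise. We round the heavy weights up by linear grouping [9], and we call Proposition 2 with these values as a reservation. We then move some light executions, and we raise the lowest speeds until the deadline is met.

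**Theorem 2.** *For all $\varepsilon,\delta\in(0,1)$, TRI-CRIT-INDEP has a $(1+\varepsilon,1)$-approximation algorithm on instances with margin $\delta$. It runs in time $F(\varepsilon,\delta)|I|^{O(1)}$, for a computable function $F$.*

Let $\eta=1/\lceil1000/(\varepsilon\delta^2)\rceil$. In bin packing, linear grouping costs extra bins, and we have none. The next lemma absorbs the rounding error within a few existing processors. It uses the Steinitz lemma [12]: vectors of $\mathbb R^Q$ of norm at most $\Delta$ and of sum zero can be ordered so that every partial sum has norm at most $Q\Delta$. We split at repeated partial sums, as in [7].

**Lemma 3.** *For an instance with margin $\delta$, we can compute a reservation $r$ with the following properties.*

1. *We have $r_i\ge w_i$ for every heavy task, and $|\mathcal R|$ is bounded by a function of $\eta$.*
2. *Some schedule respects $r$, has makespan at most $1+2\eta$, and has energy at most $(1+2\eta)E_{opt}$.*

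*Proof.* Let $H$ be the number of heavy tasks. Each consumes at least $w_i^3$, so $E_{opt}\ge\eta^3H$. Split the range $(\eta,1]$ into $Q=\lceil\log_{1+\eta}(1/\eta)\rceil$ classes of ratio at most $1+\eta$, and set
$$M=(2Q/\eta+1)^Q,\qquad m=1+\Big\lfloor\frac{\eta^4H}{QM}\Big\rfloor.$$
Rank the tasks of each class by nonincreasing weight, and form consecutive groups of $m$ tasks, the last one possibly smaller. For a heavy task, let $r_i$ be the largest weight in its group. There are at most $H/m+Q\le QM/\eta^4+Q$ groups. An element of $\mathcal R$ has at most $1/\eta$ nonzero terms, so property 1 holds.

**Blocks of processors.** Take an optimal schedule, and call one execution of each heavy task *primary*. Let $a_q\in\mathbb N^Q$ count the primary executions of each class on processor $q$. Let $b_q$ count the heavy tasks of each class in the $q$-th set of a partition that witnesses the margin.

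The vectors $a_q-b_q$ have sum zero and maximum norm at most $1/\eta$. Any zero-sum family of more than $M$ of them has two equal partial sums in its Steinitz order, so it splits into two nonempty zero-sum families. The processors can thus be partitioned into *blocks* of size at most $M$, with $\sum a_q=\sum b_q$ on each block.

**Shifting.** In each class, the task of rank $j\ge m$ takes the processors and speeds of the task of rank $j-m+1$. Its reservation, and hence its weight, is at most the weight of the task that it replaces.

The other heavy tasks are *misfits*. There are at most $Q(m-1)\le\eta^4H/M$ of them. They replace the remaining tasks of their class, keep only the primary execution, and run it at speed $1$. The vectors $a_q$ are unchanged, and the makespan is at most $1+\eta$.

Let $\mathcal P$ be the union of the blocks that contain a misfit. Then $|\mathcal P|\le\eta^4H$, and all processors outside $\mathcal P$ respect $r$.

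**Rebuilding $\mathcal P$.** Every heavy task with an execution on $\mathcal P$ now keeps only its primary execution, at speed $1$. Redistribute the primary executions located on $\mathcal P$ so that processor $q$ receives the counts $b_q$. This is possible because $\mathcal P$ is a union of blocks. The reservations on $q$ then total at most $(1+\eta)(1-\delta)\le1$.

Run the light executions of $\mathcal P$ at speed $1$, and place each on a least loaded processor of $\mathcal P$. The total weight on $\mathcal P$ is at most $(1+\eta)|\mathcal P|$, so the makespan is at most $1+2\eta$.

Each execution that we have set to speed $1$ can be charged to a distinct execution of the same weight that was on $\mathcal P$ after the shift. Together they consume at most $(1+\eta)|\mathcal P|\le2\eta E_{opt}$. Every other execution consumes no more than the one whose place it has in the optimal schedule. ∎

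**Lemma 4.** *Consider an instance with margin $\delta$, and a schedule with energy $E$ and makespan at most $1+14\eta$. Suppose that the heavy executions weigh at most $1$ on each processor. In polynomial time, we obtain a schedule with makespan at most $1$ and energy at most $(1+20\eta)E/(1-240\eta/\delta)$.*

*Proof.* **Finding room.** Replace every pair with $f_1^2+f_2^2\ge1$ by one of its executions, at speed $1$. Each remaining pair has $f_1f_2\le1/2$, hence total duration at least $2\sqrt2\,w_i$. It follows that a task with $k\in\{1,2\}$ executions of total duration $t$ satisfies $kw_i\le\frac25w_i+\frac35t$. The total weight of all executions is thus at most
$$\tfrac25(1-\delta)p+\tfrac35(1+14\eta)p\le(1-\delta/3)p.$$
Since $(1-\delta/6)^2\ge1-\delta/3$, at least $\delta p/6$ processors carry a weight of at most $1-\delta/6$. We call them *receivers*.

**Moving light executions.** From each processor of weight above $1$, remove light executions until the weight is at most $1$. The removed packet weighs at most $15\eta$. Spread the packets evenly over the receivers, and run them at speed $1$. A receiver gets at most $7/\delta$ packets, of total weight at most $105\eta/\delta\le\delta/6$. Every processor now has weight at most $1$, and the makespan is at most $1+\xi$, where $\xi=120\eta/\delta$.

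By convexity, a processor that lost a packet consumed at least $(1+14\eta)^{-2}\ge3/4$. Its packet now costs at most $15\eta$. The energy has therefore grown by a factor of at most $1+20\eta$.

**Raising speeds.** On a processor that ends after time $1$, replace each speed $f$ by $\max(f,s)$, with $s$ chosen so that the processor ends at time $1$. Such an $s\le1$ exists because the weight is at most $1$. For $f\le s$, we have
$$s^2-f^2\le2s^3(1/f-1/s),$$
so the energy of this processor grows by at most $2s^3\xi$. Its new energy is at least $s^3$. Hence it grows by a factor of at most $1/(1-2\xi)$. ∎

**Proof of Theorem 2.** Compute $r$ by Lemma 3, then apply Proposition 2 and Lemma 4. The deadline is met, and the energy ratio is at most
$$\frac{(1+2\eta)(1+20\eta)}{1-240\eta/\delta}\le\frac{1+0.023\,\varepsilon}{1-0.24\,\varepsilon}\le1+\frac\varepsilon2.\qquad∎$$

## 4 Arbitrary task graphs

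We now choose units so that $f_{rel}=1$. We only use *single* modes, with one execution, and *double* modes, with two executions at the same speed. The *duration* of such a mode is that of one execution, and its *load* is the sum of the durations of its executions.

### 4.1 Characterization

Let $u=D/(40np)$ and $D'=D+2nu$. An option of $T_i$ is a pair $(k,\ell)$, with $k\in\{1,2\}$ and $\ell\in\{u,2u,\dots,D\}$. It stands for $k$ executions at the lowest valid common speed that gives a duration of at most $\ell$, if there is one.

Our linear program chooses a probability distribution on the options of each task, and minimizes the mean energy. Let $\tau_i$ be the mean of $\ell$ for $T_i$. There are two constraints:

- the means of $k\ell$ sum to at most $pD'$;
- the $\tau_i$ sum to at most $D'$ along every path, which is expressed with one completion time variable per task.

Averaging the pairs of an optimal schedule and rounding the durations up gives a feasible solution of cost at most $E_{opt}$.

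The next lemma is a fractional counterpart of [2, Proposition 1].

**Lemma 5.** *The distribution of a task $T_i$ can be replaced by one of the following, with valid modes of duration at most $D$, and with no increase of the mean duration, load or energy.*

- *The task is* pure*: it has one mode, whose speed is below $1/\sqrt2$ if the mode is double.*
- *The task is* mixed*: it is single at speed $1$ with probability $1-x$, and double with duration $tw_i$ with probability $x$, where $0<x<1$ and $t>\sqrt2$.*

*A task whose distribution uses only one value of $k$ becomes pure.*

*Proof.* Energy is convex in the duration. We may thus merge all single modes into one with their mean duration, and likewise all double modes. Let $f$ and $f'$ be the two resulting speeds. If $f'\ge1/\sqrt2$, replace the double mode by a single one at speed $\max(1,f')$ and merge again. The task becomes pure.

Suppose that both modes remain and $f>1$. Lengthen the single mode and shorten the double mode, keeping the mean duration. The mean load decreases, and the mean energy changes at rate $-2f^3+4f'^3<0$. Continue until $f=1$, when the task is mixed, or until $f'=1/\sqrt2$, when the previous step applies. ∎

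Define
$$\gamma(t)=\frac{1-2/t^2}{2t-1}.$$
For a mixed task, put $G=x(1-2/t^2)$. Per unit of weight, its mean energy is $1-G$, its mean load is $1+G/\gamma(t)$, and its mean duration is $\mu=1+x(t-1)$. The identity $t-1-2(1-2/t^2)=(t-2)^2(t+1)/t^2$ gives
$$\mu\ge1+2G.\tag{7}$$

The derivative of $\gamma$ has the sign of $-(t^3-6t+2)$. On $[1,\infty)$, the function $\gamma$ thus increases up to a point $t^*\in(2.26,2.27)$ and then decreases. (The speed $1/t^*$ is the re-execution speed found in [2, Theorem 1].) Its maximum is
$$\gamma(t^*)=\frac1{3t^*-1}<\frac1{5.78}.\tag{8}$$

We shall modify the two parameters of each mixed task, and then remove the randomness as follows.

**Lemma 6.** *Suppose that some mixed tasks $T_i$ are double with duration $v_iw_i$ with probability $q_i$, and single at speed $1$ otherwise, where $v_i>\sqrt2$ and the double modes are valid. We can choose one valid mode for each of them, of duration at most $v_iw_i$, so that the total energy is at most its mean, and the total load exceeds its mean by at most $(2\sqrt2-1)w_j$ for one of these tasks $T_j$.*

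*Proof.* While two probabilities are fractional, vary them so that the mean energy is constant and the mean load does not increase, until one reaches $0$ or $1$. At most one fractional task $T_j$ remains, with parameters $q$ and $v$.

Let $y(q)=1-q(1-2/v^2)$. Make $T_j$ double with duration $w_j\sqrt{2/y(q)}$, which lies in $[\sqrt2w_j,vw_j]$. This mode is valid and has exactly the mean energy of $T_j$. The extra load per unit of weight is
$$2\sqrt{2/y(q)}-1-q(2v-1).$$
This function of $q$ is convex, and equals $2\sqrt2-1$ at $0$ and $0$ at $1$. ∎

### 4.2 Approximation algorithm for TRI-CRIT

**Sketch of the algorithm.** We are given $\beta\le21/8$ and a stretch factor $\rho\ge1$. Stretching the durations of a linear relaxation is an idea from the time-cost tradeoff problem [24].

1. Solve the linear program, which gives the values $\tau_i$.
2. Choose one option $(k_i,\ell_i)$ per task, with minimum total energy, subject to $\ell_i\le\rho\tau_i+u$ for all $i$ and
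$$\frac1p\sum_ik_i\ell_i+\Big(1-\frac1p\Big)(\rho D'+nu)\le\beta D.\tag{9}$$
All loads are multiples of $u$, so dynamic programming on the total load does this in polynomial time.
3. Apply list scheduling to the executions.

A list schedule with total load $\Lambda$ and longest path $P$ has makespan at most $\Lambda/p+(1-1/p)P$ [11]. Here $P\le\rho D'+nu$, so (9) guarantees a makespan of at most $\beta D$.

**Theorem 3.** *For TRI-CRIT on an arbitrary acyclic graph, there are polynomial time algorithms that achieve*

1. *a $(1,21/8)$-approximation;*
2. *a $(1+1/\beta^2,\beta)$-approximation, for every $\beta\ge2-\frac1{2p}$.*

It remains to bound the energy found in step 2. We use the following criterion.

**Lemma 7.** *Suppose that some choice of valid single and double modes has durations at most $\min(D,\rho\tau_i)$ and total load at most $\sigma pD'$, where*
$$\sigma+\Big(1-\frac1p\Big)\rho\le\beta-\frac1{5p}.\tag{10}$$
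*Then step 2 finds a solution whose energy is at most that of this choice.*

*Proof.* Round the durations up to multiples of $u$. Since $\beta\le3$, the left side of (9) is at most
$$\Big(\beta-\frac1{5p}\Big)D'+2nu\le\beta D-\frac D{5p}+8nu=\beta D.\qquad∎$$

**Proof of Theorem 3.** Apply Lemma 5 to the solution of the linear program, and let $E\le E_{opt}$ be the resulting mean energy.

**Part 1.** Take $\rho=3/2$. Pure tasks keep their modes. For a mixed task, set
$$v=\min(t,\tfrac32\mu),\qquad q=\frac G{1-2/v^2}.$$
If $v=t$, then $q=x$. Otherwise, convexity gives $2/v^2\le1/\mu^2\le1-x+x/t^2\le1-G$, so again $q\le1$. The mean energy is unchanged, and the mean load per unit of weight becomes $1+G/\gamma(v)$.

We claim that the mean load grows by a factor of at most $9/8$. If $v=t$ or $v\ge t^*$, then $\gamma(v)\ge\gamma(t)$ and it does not grow. Otherwise $v=\frac32\mu<t^*$. By (8), and since $\frac98\cdot5.78>6.5$, it suffices to prove
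$$G\big(1/\gamma(v)-6.5\big)\le1/8.\tag{11}$$
For $v\ge1.9$, this holds because $1/\gamma(v)\le1/\gamma(1.9)<6.5$. For $v<1.9$, write $v=\frac32+y$. By (7), we have $3G\le y\le0.4$. Moreover,
$$(v^2-2)\Big(\tfrac38-y\big(1/\gamma(v)-6.5\big)\Big)=\tfrac3{32}-\tfrac74y+\tfrac{75}8y^2-\tfrac32y^3-2y^4\ge\tfrac3{32}-\tfrac74y+8.4\,y^2.$$
The last quadratic has a negative discriminant, so it is positive. This proves (11).

Now apply Lemma 6. A mixed task satisfies $\sqrt2w_j\le D$, so the extra load is at most $1.3D$. Condition (10) holds with $\sigma=9/8+1.3/p$ and $\beta=21/8$. By Lemma 7, the energy is at most $E$.

**Part 2.** By Part 1, we may assume $\beta\le21/8$. Let $\bar\beta=\max(2,\beta)$.

In step 1, we enumerate the number of executions of each of the $200$ heaviest tasks (of all tasks if $n<200$). We solve each restricted program and keep the cheapest solution. Its cost is still at most $E_{opt}$, and every mixed task now has weight at most $\frac1{200}\sum_iw_i$. We run steps 2 and 3 with $\rho=1$ and with $\rho=\bar\beta-0.98$, and we return the best schedule found.

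Let $\Lambda_1$ and $\Lambda_2$ be the mean loads due to single and double modes. We have $\Lambda_1+\Lambda_2\le pD'$. Also $\Lambda_1\le E$, because single modes have speed at least $1$. Note that $1/7<1/\beta^2$.

**Case 1 ($\Lambda_2\le E$).** Make every mixed task single, at speed $1$. Neither its duration nor its load exceeds the former mean. Since $(1-2/t^2)/(2t)\le1/(3\sqrt6)<1/7$, its energy grows by $Gw_i\le2xtw_i/7$. The total increase is thus at most $\Lambda_2/7\le E/7$. Condition (10) holds with $\rho=\sigma=1$, and Lemma 7 concludes.

**Case 2 ($\Lambda_2>E$).** Take $\rho=\bar\beta-0.98\ge1.02$. Multiply the duration of every double mode by $15/16$. Speeds remain below $1$, so these modes remain valid. Since $\Lambda_2>\Lambda_1$, the total mean load becomes at most $\frac{31}{32}pD'$. The energy of a pure task grows by a factor of at most $(16/15)^2<8/7$.

For a mixed task, keep the original meaning of $t$, $\mu$ and $G$, and put
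$$\tilde t=\tfrac{15}{16}t,\qquad v=\min(\tilde t,\rho\mu).$$
If $v\le\sqrt2$, make the task single at speed $1$. Otherwise, make it double with duration $vw_i$ with probability $q=x(2\tilde t-1)/(2v-1)$. We have $q\le1$: either $v=\tilde t$, or $2v-1\ge2\mu-1\ge x(2t-1)$.

In both cases, the mean load per unit of weight is at most $1+x(2\tilde t-1)$, so the bound $\frac{31}{32}pD'$ still holds. With $\gamma^+=\max(\gamma,0)$, the mean energy per unit of weight is
$$Y=1-x(2\tilde t-1)\gamma^+(v).$$

If $v=\tilde t$ or $v\ge t^*$, then $\gamma^+(v)\ge\gamma(\tilde t)$. Hence $Y\le1-x+2x/\tilde t^2\le\frac87(1-G)$.

Otherwise $v=\rho\mu<t^*$. By (8), we have $x(2\tilde t-1)\ge\frac78x(2t-1)\ge5G$, and also $5\gamma^+(v)<1$. Let $J(y)=(y-1)/(3-y)$. By (7), $G/(1-G)\le J(\mu)$. The function $J(y)/y^3$ increases on $(1,3)$, because its derivative has the sign of $3y^2-10y+9>0$. Therefore
$$\frac Y{1-G}-1\le J(\mu)\big(1-5\gamma^+(v)\big)\le\rho^{-3}J(v)\big(1-5\gamma^+(v)\big).\tag{12}$$

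We check that $J(v)(1-5\gamma^+(v))\le0.265$ on $[1,2.27]$. For $v\le\sqrt2$, this follows from $J(\sqrt2)<0.262$. For $v\ge\sqrt2$, it is equivalent to
$$Z(v)=2.53v^4-9.855v^3+6.795v^2+10v-10\le0.$$
The cubic $Z'$ is positive at $0$ and negative at $\sqrt2$. It thus has one negative root, one root in $(0,\sqrt2)$, and exactly one root beyond $\sqrt2$. So $Z$ first decreases and then increases on $[\sqrt2,\infty)$. The values $Z(\sqrt2)<-0.02$ and $Z(2.27)<-0.3$ complete the check.

The function $(\bar\beta-0.98)^3/\bar\beta^2$ is increasing, and it exceeds $0.2653$ at $\bar\beta=2$. Hence (12) is at most $0.265/\rho^3<1/\beta^2$. The mean energy of every task has thus grown by a factor below $1+1/\beta^2$.

Finally, we apply Lemma 6. Since $f\le(f^3+2)/3$, the weight of an execution is at most one third of its energy plus two thirds of its duration. Taking means in the distributions of Lemma 5, and using $E<\Lambda_2$, we get
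$$\sum_iw_i\le\tfrac13E+\tfrac23(\Lambda_1+\Lambda_2)\le pD'.$$
The extra load is therefore at most $1.83\,pD'/200$, and the total load is at most $0.98\,pD'$. With $\sigma=0.98$, the left side of (10) is at most $\bar\beta-1/p\le\beta-1/(2p)$. Lemma 7 concludes the proof. ∎

## 5 Conclusion

For independent tasks, the relaxation of the deadline needed in [2] can be made arbitrarily small, with no loss of energy beyond numerical precision. On instances with a fixed margin, it can be removed entirely, for an arbitrarily small loss of energy. The guarantee $(1+1/\beta^2,\beta)$ also extends to arbitrary graphs, from the threshold $2-1/(2p)$, which is slightly above the threshold of [2].

These results are theoretical: the function $F$ of Theorem 2 and the enumeration in Part 2 of Theorem 3 are far too large for practical use. We do not claim that $21/8$ is tight. The best makespan factor compatible with optimal energy on arbitrary graphs remains open.

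## References

[1] N. Alon, Y. Azar, G. J. Woeginger, T. Yadid. Approximation schemes for scheduling on parallel machines. *J. Scheduling* 1, 1998.

[2] G. Aupy, A. Benoit. Approximation algorithms for energy, reliability and makespan optimization problems. arXiv:1210.4673, 2012.

[3] G. Aupy, A. Benoit, Y. Robert. Energy-aware scheduling under reliability and makespan constraints. arXiv:1111.5528, 2011.

[4] S. Berndt, M. A. Deppert, K. Jansen, L. Rohwedder. Load balancing: the long road from theory to practice. *ALENEX*, 2022.

[5] H. Dyckhoff. A new linear programming approach to the cutting stock problem. *Oper. Res.* 29, 1981.

[6] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.

[7] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.

[8] D. Felber, A. Meyerson. Scheduling under precedence, communication, and energy constraints. arXiv:1105.5177, 2011.

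[9] W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 1981.

[10] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17, 1969.

[12] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

[13] L. Han, Y. Gao, J. Liu, Y. Robert, F. Vivien. Energy-aware strategies for reliability-oriented real-time task allocation on heterogeneous platforms. *ICPP*, 2020.

[14] M. A. Haque, H. Aydin, D. Zhu. On reliability management of energy-aware real-time systems through task replication. *IEEE Trans. Parallel Distrib. Syst.* 28, 2017.

[15] D. S. Hochbaum, D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34, 1987.

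[16] K. Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. *SIAM J. Discrete Math.* 24, 2010.

[17] K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

[18] K. Jansen, M. Mastrolilli. Approximation schemes for parallel machine scheduling problems with controllable processing times. *Comput. Oper. Res.* 31, 2004.

[19] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.

[20] I. Kones, A. Levin. A unified framework for designing EPTAS's for load balancing on parallel machines. arXiv:1802.09828, 2018.

[21] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[22] R. Lepère, D. Trystram, G. J. Woeginger. Approximation algorithms for scheduling malleable tasks under precedence constraints. *Int. J. Found. Comput. Sci.* 13, 2002.

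[23] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.

[24] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Math. Oper. Res.* 23, 1998.

[25] D. Zhu, R. Melhem, D. Mossé. The effects of energy management on reliability in real-time embedded systems. *ICCAD*, 2004.
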